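# A SHORT CONVERGENCE PROOF FOR NEWTON'S METHOD ON A SYSTEM OF QUADRATIC MATRIX EQUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the convergence theorem of Kim, Seo and Kim for the system $A_1X^2+B_1Y+C_1=0$, $A_2Y^2+B_2X+C_2=0$. We assume that each $A_j$ is nonnegative with no zero row, each $C_j$ is nonnegative, each $-B_j$ is a nonsingular $M$-matrix, and some positive pair makes both left-hand sides nonpositive. Then Newton's iterates from zero increase to the minimal nonnegative solution, and the negative of the Jacobian at every iterate is a nonsingular $M$-matrix. The limit is the minimal positive solution whenever it is positive. The proof rests on one sign change of the linearized equation. Examples show that the sign of the Jacobian and the positivity of the limit need correcting in the original statement.

## 1. Introduction

The subject of this paper is the system

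$$
\begin{cases}
F_1(X,Y)=A_1X^2+B_1Y+C_1=0,\\
F_2(X,Y)=A_2Y^2+B_2X+C_2=0,
\end{cases}
\tag{1.1}
$$

for $X,Y\in\mathbb R^{n\times n}$. For $j=1,2$, the matrices $A_j$ and $C_j$ are nonnegative, $A_j$ has no zero row, and $-B_j$ is a nonsingular $M$-matrix. A pair $(U,V)$ is called a *supersolution* if $F_1(U,V)\le0$ and $F_2(U,V)\le0$.

Kim, Seo and Kim [5, Theorem 2.3] showed that Newton's iteration from zero converges when each $A_j$ is positive or irreducible and a positive supersolution exists. Their proof follows a scheme used by Guo and Laub [2] for Riccati equations; see also Kim [4]. It carries three statements through an induction: an upper bound, the $M$-matrix property, and monotonicity. Each needs its own matrix computation.

Shorter inductions are known when the Jacobian at the minimal solution has been analyzed beforehand. Poloni [7, Theorem 13] treats quadratic vector equations in this way. He assumes that the minimal solution is positive and that the Jacobian there is irreducible or nonsingular. P.-C. Guo [3, Lemma 3.3] treats a single quadratic matrix equation, using a theorem on positive recurrent processes to obtain nonsingularity at the solution. The general theorem of Esparza, Kiefer and Luttenberger [1, Theorem 4.1] applies once the variables that vanish at the minimal solution have been removed. For (1.1), the minimal solution may have zero entries, and the Jacobian there may be singular (Examples 3.2 and 3.3).

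Our proof needs no advance information about a solution, not even its existence. The linearization of (1.1) at an iterate is nonnegative at that iterate and strictly negative at the supersolution. This single sign change gives the $M$-matrix property, the monotonicity and the upper bound together. The $M$-matrix property thus leaves the induction hypothesis, and the three computations of [5] are replaced by one expansion of $(X+H)^2$.

The ingredients are known, and our contribution is the shorter argument built from them. Enclosing the iterates between points with residuals of opposite sign is the idea of the monotone Newton theory in [6, Chapter 13], where a nonnegative inverse or subinverse of the Jacobian is assumed. Testing the Jacobian on the difference between the supersolution and the iterate comes from [2, 5]. The formula for the residual after a Newton step, and the use of its sign, appear in [3, 7].

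Two points in the statement of [5, Theorem 2.3] are false as printed, and we prove the corrected statement. First, the $M$-matrix is $-M_i$, not the Jacobian $M_i$. Second, the limit is called the minimal positive solution there, although it can have zero entries. We show that it is always the minimal nonnegative solution. Hence it is the minimal positive solution whenever it is positive, so the printed convergence claim is recovered in every case in which it is true.

Section 2 contains the iteration, the theorem and its proof. Section 3 gives three exact examples.

Inequalities between matrices or vectors are entrywise, and $X<Y$ means strict inequality in every entry. Pairs of matrices are compared componentwise. A solution is *minimal* in a class of solutions if it belongs to the class and is less than or equal to every member. We write $\rho$ for the spectral radius, $\otimes$ for the Kronecker product and $\operatorname{vec}$ for the stacking of columns, so that $\operatorname{vec}(AHX)=(X^T\otimes A)\operatorname{vec}(H)$.

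## 2. Convergence of Newton's iteration

We first prove a lemma on affine maps, and then apply it to the linearization of (1.1).

**Definition 2.1.** A real square matrix is a *$Z$-matrix* if its off-diagonal entries are nonpositive, or equivalently if it equals $sI-N$ with $s\in\mathbb R$ and $N\ge0$. It is a *nonsingular $M$-matrix* if it has such a representation with $s>\rho(N)$.

The lemma is the classical positive-vector test for $M$-matrices, written as an intermediate value theorem.

**Lemma 2.2.** *Let $L(z)=Mz+b$, where $-M$ is a $Z$-matrix. Suppose that*

$$
p<u\qquad\text{and}\qquad L(u)<0\le L(p).
$$

*Then $-M$ is a nonsingular $M$-matrix, and the unique zero $p'$ of $L$ satisfies $p\le p'<u$. Moreover, $p'\le w$ whenever $L(w)\le0$.*

*Proof.* Write $-M=sI-N$ with $N\ge0$, and let $v=u-p>0$. Then $sv-Nv=L(p)-L(u)>0$. With $D=\operatorname{diag}(v)$, every row sum of the nonnegative matrix $D^{-1}ND$ is therefore less than $s$. Hence $\rho(N)<s$, and

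$$
(-M)^{-1}=\sum_{k\ge0}s^{-k-1}N^k\ge s^{-1}I .
$$

So $(-M)^{-1}$ preserves both weak and strict inequalities. The remaining claims follow on taking $z=p,u,w$ in $p'-z=(-M)^{-1}L(z)$. $\square$

The iteration, called the modified Newton's iteration in [5], is

$$
\begin{cases}
A_1X_iH_{i,1}+A_1H_{i,1}X_i+B_1H_{i,2}=-F_1(X_i,Y_i),\\
A_2Y_iH_{i,2}+A_2H_{i,2}Y_i+B_2H_{i,1}=-F_2(X_i,Y_i),\\
X_{i+1}=X_i+H_{i,1},\qquad Y_{i+1}=Y_i+H_{i,2}.
\end{cases}
\tag{2.1}
$$

To write it in vector form, associate with a pair $(X,Y)$ the vectors

$$
z=\begin{bmatrix}\operatorname{vec}(Y)\\ \operatorname{vec}(X)\end{bmatrix},\qquad
f(z)=\begin{bmatrix}\operatorname{vec}(F_1(X,Y))\\ \operatorname{vec}(F_2(X,Y))\end{bmatrix},\qquad
q(z)=\begin{bmatrix}\operatorname{vec}(A_1X^2)\\ \operatorname{vec}(A_2Y^2)\end{bmatrix}.
$$

Let $z_i$ correspond to $(X_i,Y_i)$. The Jacobian of $f$ at $z_i$ is

$$
M_i=\begin{bmatrix}
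I_n\otimes B_1 & I_n\otimes A_1X_i+X_i^T\otimes A_1\\
I_n\otimes A_2Y_i+Y_i^T\otimes A_2 & I_n\otimes B_2
\end{bmatrix},
$$

and (2.1) says that $z_{i+1}$ is a zero of $L_i(z)=f(z_i)+M_i(z-z_i)$. Since $(X+H)^2=X^2+XH+HX+H^2$, we have

$$
L_i(z)=f(z)-q(z-z_i)\qquad\text{for all } z.
\tag{2.2}
$$

**Theorem 2.3.** *For $j=1,2$, let $A_j\ge0$ have no zero row, let $C_j\ge0$, and let $-B_j$ be a nonsingular $M$-matrix. Assume that (1.1) has a positive supersolution $(U,V)$. Then iteration (2.1) with $X_0=Y_0=0$ is well defined, and the following hold.*

1. *For every $i\ge0$, the matrix $-M_i$ is a nonsingular $M$-matrix, and*
$$0\le X_i\le X_{i+1}<U,\qquad 0\le Y_i\le Y_{i+1}<V.$$
2. *The pairs $(X_i,Y_i)$ converge to a solution $(S_X,S_Y)$ of (1.1) that is less than or equal to every nonnegative supersolution. In particular, it is the minimal nonnegative solution.*
3. *If $(S_X,S_Y)$ is positive, it is the minimal positive solution. This is the case if $-B_j^{-1}C_j>0$ for $j=1,2$, for instance if $C_1,C_2>0$.*

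*Proof.* Let $u>0$ correspond to $(U,V)$, so that $f(u)\le0$. As the $A_j$ are nonnegative with no zero row, $q(h)\ge0$ for $h\ge0$, and $q(h)>0$ for $h>0$. We show by induction that

$$
0\le z_i<u,\qquad f(z_i)\ge0.
\tag{2.3}
$$

This holds for $z_0=0$ because $C_1,C_2\ge0$. Assume it for some $i$. Then $-M_i$ is a $Z$-matrix, since its diagonal blocks are $Z$-matrices and its other blocks are nonpositive. By (2.2),

$$
L_i(u)=f(u)-q(u-z_i)<0\le f(z_i)=L_i(z_i).
$$

By Lemma 2.2, $-M_i$ is a nonsingular $M$-matrix, $z_{i+1}$ is uniquely defined, and $z_i\le z_{i+1}<u$. Taking $z=z_{i+1}$ in (2.2) gives

$$
f(z_{i+1})=q(z_{i+1}-z_i)\ge0.
\tag{2.4}
$$

This completes the induction and proves (1).

The sequence $\{z_i\}$ is nondecreasing and bounded, so it has a limit $z_*\ge0$, and (2.4) gives $f(z_*)=q(0)=0$. Now let $w\ge0=z_0$ satisfy $f(w)\le0$. If $z_i\le w$, then $L_i(w)\le0$ by (2.2), so $z_{i+1}\le w$ by Lemma 2.2. Hence $z_*\le w$, which proves (2).

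Statement (3) follows from (2), together with $S_Y\ge Y_1=-B_1^{-1}C_1$ and $S_X\ge X_1=-B_2^{-1}C_2$. $\square$

**Remark 2.4.** A positive matrix has no zero row, and neither does a nonzero irreducible nonnegative matrix. So Theorem 2.3 covers the hypotheses of [5]. Some conventions also count the $1\times1$ zero matrix as irreducible, but that case is immediate. If $n=1$ and $A_1A_2=0$, then each $-M_i$ is a triangular $Z$-matrix with positive diagonal, and (2.1) reaches the unique solution, which is nonnegative, in at most two steps.

## 3. Examples

The first two examples show that the corrections to the statement in [5] are necessary. The third shows that the Jacobian at the limit may be singular. All three satisfy the hypotheses of [5, Theorem 2.3].

**Example 3.1.** Take $n=1$, $A_j=1$, $B_j=-1$, $C_j=0$ and $U=V=1$. The system is $X^2=Y$, $Y^2=X$, and its only positive solution is $(1,1)$. All iterates equal $(0,0)$, so they do not converge to the minimal positive solution. Also $M_i=-I_2$, which is not an $M$-matrix.

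**Example 3.2.** The limit can have zero entries even when the $C_j$ are irreducible. Take $n=2$ and

$$
A_j=C_j=J=\begin{bmatrix}0&1\\1&0\end{bmatrix},\qquad
B_j=-3I_2,\qquad
U=V=\begin{bmatrix}1&1\\1&1\end{bmatrix}.
$$

Then $F_j(U,V)=-I_2\le0$. For $t=(3-\sqrt5)/2$ we have $F_j(tJ,tJ)=(t^2-3t+1)J=0$. Theorem 2.3 gives $0\le S_X,S_Y\le tJ$, so both limits have zero diagonal.

**Example 3.3.** Take $n=1$, $A_j=C_j=1$, $B_j=-2$ and $U=V=1$. Then

$$
X_i=Y_i=1-2^{-i},\qquad
-M_i=2\begin{bmatrix}1&-X_i\\-X_i&1\end{bmatrix}.
$$

Each $-M_i$ is a nonsingular $M$-matrix, but the limit of these matrices is singular.

## 4. Conclusion

Under the hypotheses of Theorem 2.3, the linearization of (1.1) at each Newton iterate changes sign between that iterate and the positive supersolution. Together with identity (2.2), this gives the $M$-matrix property of $-M_i$ and monotone convergence to the minimal nonnegative solution. The argument uses neither irreducibility nor any property of the Jacobian at the limit.

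## References

[1] J. Esparza, S. Kiefer and M. Luttenberger, *Computing the least fixed point of positive polynomial systems*, SIAM J. Comput. **39** (2010), 2282–2335; arXiv:1001.0340.

[2] C.-H. Guo and A. J. Laub, *On the iterative solution of a class of nonsymmetric algebraic Riccati equations*, SIAM J. Matrix Anal. Appl. **22** (2000), 376–391.

[3] P.-C. Guo, *The Newton-Shamanskii method for solving a quadratic matrix equation arising in quasi-birth-death problems*, arXiv:1406.1075 (2014).

[4] H.-M. Kim, *Convergence of Newton's method for solving a class of quadratic matrix equations*, Honam Math. J. **30** (2008), 399–409.

[5] T. Kim, S.-H. Seo and H.-M. Kim, *On Newton's method for solving a system of nonlinear matrix equations*, East Asian Math. J. **35** (2019).

[6] J. M. Ortega and W. C. Rheinboldt, *Iterative Solution of Nonlinear Equations in Several Variables*, Academic Press, New York, 1970.

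[7] F. Poloni, *Quadratic vector equations*, Linear Algebra Appl. **438** (2013), 1627–1644; arXiv:1004.1500.

Statement numbers for [1], [3] and [7] refer to the arXiv versions.
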